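# Exact Orders of Sample Complexity for Learning Non-Convex Classes with Squared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, without logarithmic gaps, the order of the sample complexity of proper agnostic learning with squared loss for every class $F$ of finite pseudo-dimension whose values lie in the label range $[-B,B]$. Let $B_\epsilon$ be the largest label bound for which the average loss of any two functions in $F$ can be matched by a third, up to $\epsilon$, at every example. Suppose the label range is strictly wider than the range of $F$. Then the sample complexity is $\Theta\left(\frac{\ln(1/\delta)}{\epsilon(1-B/B_\epsilon)}\right)$ for $B\le B_0$ and $\Theta(\ln(1/\delta)/\epsilon^2)$ for $B>B_0$. The two rates identified by Lee, Bartlett and Williamson are the ends of a continuum: the orders that occur are exactly $v(\epsilon)\ln(1/\delta)/\epsilon^2$ with $v$ positive, nondecreasing and concave. Intermediate rates arise for familiar classes. A logistic neuron on the unit ball, with weights of norm at most $\ln 2$ and labels in $[0,1]$, needs $\Theta(\epsilon^{-4/3}\ln(1/\delta))$ examples in every dimension greater than one.

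**Index Terms** - Sample complexity, proper agnostic learning, squared loss, intermediate rates, pseudo-dimension.

## 1 Introduction

We ask how many examples are needed to select a nearly best function from a class $F$ under squared loss, when nothing is known about the data except a bound on the labels. The learner must return a member of $F$ whose expected loss is within $\epsilon$ of the best, with probability $1-\delta$.

Lee, Bartlett and Williamson [10] proposed that convexity decides the answer. They proved an upper bound of order $1/\epsilon$, up to a logarithm, for convex classes of finite pseudo-dimension. For non-convex classes they stated a lower bound of order $1/\epsilon^2$, using a label range that depends on the class. Mendelson and Williamson [15] found a gap in that proof, and the correction [11] recovers the bound under a stronger hypothesis. Mendelson [13] proved a related lower bound for empirical minimization.

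Later work gives sufficient conditions for faster rates. Mendelson [14] obtained fast rates for a fixed target, with a constant governed by its distance from the targets that have several best approximations. Mehta and Williamson [12] and van Erven et al. [20] derived fast and intermediate upper bounds from stochastic mixability and the central condition. Their bounds for classes of finite pseudo-dimension contain a logarithmic factor. Matching intermediate lower bounds are known when the *distributions* are restricted by a margin condition [16]. These results do not give the distribution-free sample complexity of an arbitrary class at a given label range.

We find that sample complexity. For $\epsilon\ge0$, let $B_\epsilon$ be the largest $B$ such that, for all $f,g$ in the closure of $F$, some $h$ in the closure satisfies

$$(h(x)-y)^2\le\tfrac12(f(x)-y)^2+\tfrac12(g(x)-y)^2+\epsilon\qquad\text{for all }x\text{ and all }|y|\le B.$$

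Suppose $F$ is bounded by $b$, has pseudo-dimension $d$, and $b<B\le B_0$. Our main result, Theorem 11, bounds the sample complexity $m$ by

$$c\,\frac{B^2\ln(1/\delta)}{\epsilon\,(1-B/B_\epsilon)}\ \le\ m(\epsilon,\delta,B)\ \le\ C\,\frac{B^2\,(d+\ln(1/\delta))}{\epsilon\,(1-B/B_\epsilon)},$$

where $c$ and $C$ depend only on $b/B$. Table 1 lists the consequences.

| *Class (finite pseudo-dimension)* | *Sample Complexity* |
|---|---|
| Convex | $O\left(\frac1\epsilon(\ln\frac1\epsilon+\ln\frac1\delta)\right)$ [10]; see [8] for removal of $\ln\frac1\epsilon$ |
| Any class, $b<B<B_0$ | $\Theta\left(\frac1\epsilon\ln\frac1\delta\right)$ [Theorem 11] |
| Any class, $b<B=B_0$ | $\Theta\left(\frac{1}{\epsilon(B_\epsilon-B_0)}\ln\frac1\delta\right)$ [Theorem 11] |
| Any class, $B>\max\{b,B_0\}$ | $\Theta\left(\frac1{\epsilon^2}\ln\frac1\delta\right)$ [Theorem 11] |
| Critical logistic neuron, $d\ge2$ | $\Theta\left(\epsilon^{-4/3}\ln\frac1\delta\right)$ [Theorem 15] |
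| Critical logistic neuron, $d=1$ | $\Theta\left(\epsilon^{-5/4}\ln\frac1\delta\right)$ [Theorem 15] |

Table 1: Sample complexity of proper agnostic learning at a fixed label range.

Section 2 sets up the model and introduces a modulus $V$. Sections 3 and 4 prove matching bounds in terms of $V$, including the boundary case $b=B$. Section 5 expresses them through $B_\epsilon$. Section 6 identifies all orders that can occur and treats the neuron, and Section 7 discusses the results.

## 2 Definitions and Learning Model

Let $F$ be a class of measurable functions from $\mathcal X$ to $[-b,b]$, and assume $\Delta:=\sup_{f,g\in F}\sup_x|f(x)-g(x)|>0$. To avoid measurability problems, assume that points are measurable and that every member of $F$ is a pointwise limit of a sequence from one countable subclass.

Put $\ell_f(x,y)=(f(x)-y)^2$. We write $P\phi$ for the expectation of $\phi$ under $P$, and

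$$\mathcal E_P(f)=P\ell_f-\inf_{g\in F}P\ell_g .$$

The *sample complexity* $m(\epsilon,\delta,B)$ is the least $n$ for which a possibly randomized learner, given $n$ independent examples from any $P$ on $\mathcal X\times[-B,B]$, returns $\hat f\in F$ with $\mathcal E_P(\hat f)\le\epsilon$ with probability at least $1-\delta$.

Throughout, $B\ge b$, $0<\delta\le1/8$ and $L=\ln(1/\delta)$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Statements using $\Theta$ or $\Omega$ hold for all small $\epsilon$ and all such $\delta$, with constants depending on $F$ and $B$.

A class *shatters* $x_1,\dots,x_k$ if, for some $r\in\mathbb R^k$, the vectors $(f(x_i)-r_i)_i$ meet every open orthant. The *pseudo-dimension* $d$ is the largest such $k$. Using open orthants gives the usual notion, since $r$ can be perturbed. We assume $d<\infty$, although Section 3 does not need this.

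Let $\bar F$ be the closure of $F$ in the product topology. It is compact and shatters the same sets as $F$. We integrate its members only against finitely supported distributions, for which $\min_{\bar F}P\ell_f=\inf_FP\ell_f$.

**Definition 1** *For $B>0$ and $\epsilon\ge0$, let*

$$\rho(B)=\sup_{f,g\in\bar F}\ \min_{h\in\bar F}\ \sup_{x,\ |y|\le B}\Big(\ell_h-\frac{\ell_f+\ell_g}2\Big)(x,y),\qquad B_\epsilon=\sup\{B>0:\rho(B)\le\epsilon\},$$

*where $\sup\emptyset=0$. Call $F$* $B$-convex *if $\rho(B)\le0$.*

Thus $B$-convexity means that the loss is convexlike in the sense of Fan [5]. The expression in parentheses is affine in $y$ with bounded slope, so $\rho$ is continuous and nondecreasing. It follows that $F$ is $B$-convex exactly when $B\le B_0$, and that $B_\epsilon\downarrow B_0$ as $\epsilon\downarrow0$. For a convex class, $B_0=\infty$.

Dividing both functions and labels by $B$ divides all losses by $B^2$. **Until Section 5 we take $B=1$ and $b\le1$**, and write $m(\epsilon,\delta)$. Let $\mathcal Z=\mathcal X\times\{-1,1\}$, and define

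$$\omega(\eta)=\sup_{f,g\in\bar F}\ \min_{h\in\bar F}\ \sup_{\mathcal Z}\Big(\ell_h-\frac{\ell_f+\ell_g}2+\eta(\ell_f-\ell_g)^2\Big),\qquad V(\epsilon)=\inf_{\eta>0}\frac{\epsilon+\omega(\eta)}\eta .$$

The function $\omega$ is a pointwise relative of Audibert's variance function [2] and of the weakened mixability conditions in [20].

If $F$ is 1-convex, call any $h\in\bar F$ with $\ell_h\le(\ell_f+\ell_g)/2$ on $\mathcal X\times[-1,1]$ a *midpoint* of $f$ and $g$.

**Lemma 2** *Let $F$ be 1-convex and $f,g\in\bar F$.*

1. *For $f_i\in\bar F$ and convex weights $\lambda_i$, some $h\in\bar F$ has $\ell_h\le\sum_i\lambda_i\ell_{f_i}$.*
2. *A midpoint $h$ lies pointwise between $f$ and $g$, and $\max\{|h-f|,|h-g|\}\le|f-g|/\sqrt2$.*
3. *If $r$ lies between $f(x)$ and $g(x)$, some $h\in\bar F$ lying pointwise between $f$ and $g$ has $h(x)=r$.*

**Proof.** Iterated midpoints give part 1 for dyadic weights, and compactness gives the general case. For part 2, evaluate the midpoint inequality at $y=f(x)$ and $y=g(x)$. This gives the two distance bounds, which force $h(x)$ to lie between $f(x)$ and $g(x)$. For part 3, bisect repeatedly, keeping a pair whose values at $x$ enclose $r$. By part 2 the pairs are nested and converge to a common limit. $\square$

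**Lemma 3**

1. *$V$ is nonnegative, nondecreasing, concave and at most $16$. Also $V(\lambda\epsilon)\le\lambda V(\epsilon)$ for $\lambda\ge1$.*
2. *If $\epsilon\le\Delta^2/4$, then $V(\epsilon)\ge\max\{8\Delta,\,16(1-b^2)\}\,\epsilon$.*
3. *If $P$ is a distribution on $\mathcal Z$ and $f,g\in F$ satisfy $\mathcal E_P(f)+\mathcal E_P(g)\le2\epsilon$, then $P(\ell_f-\ell_g)^2\le V(\epsilon)$.*

**Proof.** The function $\ell_h-\ell_f$ is affine in $y$ and nonnegative at $y=f(x)$. Taking $g=f$ therefore shows $\omega\ge0$. Also $\omega(\eta)\le4+16\eta$. Part 1 now follows from the definition of $V$.

For part 2, fix $f,g,x$, and let $a=(f(x)+g(x))/2$ and $D=|f(x)-g(x)|$. Average the expression defining $\omega$ over $y=\pm1$, with weights giving mean $a$. The result is

$$(h(x)-a)^2-D^2/4+4\eta D^2(1-a^2).$$

We have $1-a^2\ge\max\{D/2,1-b^2\}$. Letting $D\to\Delta$ gives $\omega(\eta)\ge\Delta^2(4\alpha\eta-1/4)$, where $\alpha=\max\{\Delta/2,1-b^2\}$. Since $\omega\ge0$ and $\Delta^2\ge4\epsilon$, we get $\epsilon+\omega(\eta)\ge16\alpha\eta\epsilon$ for every $\eta$.

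For part 3, first let $P$ have finite support. Integrating the inequality that defines $\omega$ gives

$$\eta P(\ell_f-\ell_g)^2\le\tfrac12(\mathcal E_P(f)+\mathcal E_P(g))+\omega(\eta).$$

For general $P$, apply this to empirical measures and pass to the limit, using the uniform law of large numbers for bounded classes of finite pseudo-dimension [19]. Then optimize over $\eta$. $\square$

## 3 Lower Bounds for Sample Complexity

In this section we show that no learner can do better than the modulus $V$ allows.

**Theorem 4**

1. *If $F$ is 1-convex and $\epsilon\le\Delta^2/144$, then $m(\epsilon,\delta)\ge cV(\epsilon)L/\epsilon^2$.*
2. *If $F$ is 1-convex and shatters $k$ points, and $b<1$, then $m(\epsilon,\delta)\ge c(1-b^2)k/\epsilon$ for all small $\epsilon$.*
3. *If $F$ is not 1-convex, then $m(\epsilon,\delta)=\Omega(L/\epsilon^2)$.*

As in [10], we turn a learner into a test between two nearby distributions. Measuring difficulty by the hardest pair follows Donoho and Liu [4]. The difficulty here is that the pair of functions witnessing $V(\epsilon)$ may have excess loss much larger than $\epsilon$. Lemma 6 handles this by searching along a segment of distributions.

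**Lemma 5** *If no $f\in F$ has excess loss at most $\epsilon$ under both $P_+$ and $P_-$, then $m(\epsilon,\delta)\ge L/(3\chi^2(P_+\|P_-))$.*

**Proof.** A successful learner with $n$ examples yields a test with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality [17] gives $2\delta\ge\frac12\exp(-n\,\mathrm{KL}(P_+\|P_-))$. Now use $\mathrm{KL}\le\chi^2$ and $\ln(1/(4\delta))\ge L/3$. $\square$

**Lemma 6** *Let $P$ be finitely supported on $\mathcal Z$, let $f,g\in\bar F$, and let $\sigma^2=\mathrm{Var}_P(\ell_f-\ell_g)$. Suppose*

$$\max\Big\{2\epsilon,\ \frac{\mathcal E_P(f)+\mathcal E_P(g)}2\Big\}\le\gamma\le\frac{\sigma^2}{64\Delta}.$$

*Then $m(\epsilon,\delta)\ge c\sigma^2L/(\gamma\epsilon)$.*

**Proof.** Put $u=\ell_f-\ell_g$ and $\theta=4\gamma(u-Pu)/\sigma^2$. Since $|u|\le4\Delta$, we have $|\theta|\le1/2$. Thus $P_s=(1+s\theta)P$ is a distribution for $|s|\le1$. Let $\phi(s)=\min_hP_s\ell_h$. Using $f$ at $s=-1$ and $g$ at $s=1$,

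$$\frac{\phi(-1)+\phi(1)}2\le\phi(0)+\gamma-\frac{P(\theta u)}2=\phi(0)-\gamma .$$

Let $M=\lfloor\sqrt{\gamma/(2\epsilon)}\rfloor\ge1$, so that $M^2\ge\gamma/(8\epsilon)$. For integers $|i|<M$ put

$$J_i=\phi\Big(\frac iM\Big)-\frac12\phi\Big(\frac{i-1}M\Big)-\frac12\phi\Big(\frac{i+1}M\Big).$$

Summation by parts gives

$$\sum_i(M-|i|)J_i=\phi(0)-\tfrac12(\phi(-1)+\phi(1))\ge\gamma .$$

The weights sum to $M^2$, so some $J_i\ge2\epsilon$. For this $i$, set $P_\pm=P_{(i\pm1)/M}$. Every $h$ satisfies $\mathcal E_{P_+}(h)+\mathcal E_{P_-}(h)\ge2J_i\ge4\epsilon$. Moreover

$$\chi^2(P_+\|P_-)\le\frac{8P\theta^2}{M^2}=\frac{128\gamma^2}{\sigma^2M^2}\le\frac{1024\gamma\epsilon}{\sigma^2}.$$

Lemma 5 completes the proof. $\square$

**Proof (Theorem 4).** *Part 1.* Put $\eta=2\epsilon/V(\epsilon)$. The definition of $V$ gives $\omega(\eta)\ge\epsilon$. We must show $m\ge cL/(\eta\epsilon)$.

Suppose first that $\eta>1/(512\Delta)$. By Lemma 2, the values of $\bar F$ at some $x$ form an interval of length at least $\Delta/2$. Choose $\mu_+,\mu_-$ in its middle half, at distance $3\sqrt\epsilon$. Let $P_\pm$ live on $\{x\}\times\{-1,1\}$ with label means $\mu_\pm$. The excess losses are $(f(x)-\mu_\pm)^2$, and they cannot both be at most $\epsilon$. Since $1-\mu_-^2\ge\Delta/8$, the $\chi^2$ divergence is at most $72\epsilon/\Delta$. Lemma 5 gives $m\ge c\Delta L/\epsilon$, which suffices.

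Now suppose $\eta\le1/(512\Delta)$. Since $\omega(\eta)\ge\epsilon$, there are $f,g\in\bar F$ such that, with

$$u=\ell_f-\ell_g,\qquad T=\tfrac12(\ell_f+\ell_g)-\eta u^2+\epsilon/2,$$

each $h\in\bar F$ has $\ell_h(z)>T(z)$ for some $z\in\mathcal Z$. By compactness, $z$ can always be taken in one finite set $Z_0$.

The set $\{w\in\mathbb R^{Z_0}:w\ge\ell_h\text{ for some }h\in\bar F\}$ is closed, is convex by Lemma 2, and omits $T$. A strictly separating functional has nonnegative coefficients, because the set is closed upwards. Normalizing it gives a distribution $P$ with $\min_hP\ell_h>PT$. In other words,

$$\eta Pu^2>\gamma_0+\epsilon/2,\qquad\text{where }\gamma_0=\tfrac12(\mathcal E_P(f)+\mathcal E_P(g)).$$

Now $|Pu|\le2\gamma_0\le2\eta Pu^2$ and $Pu^2\le16\Delta^2$. Hence $(Pu)^2\le64\eta^2\Delta^2Pu^2\le Pu^2/2$, and so $\sigma^2\ge Pu^2/2$. Therefore

$$\gamma:=\max\{2\epsilon,\gamma_0\}\le4\eta Pu^2\le8\eta\sigma^2\le\sigma^2/(64\Delta).$$

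Lemma 6 gives $m\ge cL/(\eta\epsilon)$.

*Part 2.* For $k<16$ use part 1 and Lemma 3. Otherwise let $x_1,\dots,x_k$ be shattered about $r$. They are also shattered about every $r'$ near $r$.

Pair the shattering functions whose signs differ only at $x_k$. Lemma 2(3) replaces each pair by one function that equals $r'_k$ at $x_k$ and keeps the other signs. Repeat at $x_{k-1},\dots,x_1$. Equalities already obtained are preserved, so some member of $\bar F$ takes the values $r'$. Thus $\bar F$ realizes a neighbourhood of $r$.

Draw $\tau$ uniformly from $\{-1,1\}^k$. Let $x$ be uniform on the $k$ points, with label $\pm1$ of mean $r_i+2\sqrt\epsilon\,\tau_i$ at $x_i$. For small $\epsilon$ these means are realized in $\bar F$. A hypothesis with excess loss at most $\epsilon$ then determines $\tau$ up to $k/4$ errors.

A Hamming ball of radius $k/4$ has probability at most $e^{-k/8}$. Comparing with the distribution whose label means are $r_i$, the mutual information between $\tau$ and $n$ examples is at most $4n\epsilon/(1-b^2)$. Fano's inequality gives

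$$(1-\delta)k/8\le4n\epsilon/(1-b^2)+\ln2,$$

so $n\ge(1-b^2)k/(64\epsilon)$.

*Part 3.* Since $\rho(1)>0$, compactness gives $f,g\in\bar F$, a number $a>0$ and a finite $Z_0\subset\mathcal Z$ such that $\max_{Z_0}(\ell_h-T)>a$ for every $h\in\bar F$, where now $T=(\ell_f+\ell_g)/2$. Let $K\subset\mathbb R^{Z_0}$ be the compact set of loss vectors of $\bar F$. Choose $\beta$ with $e^{\beta a}>|Z_0|$, and let $w^*$ minimize

$$\Psi(w)=\sum_{z\in Z_0}e^{\beta(w(z)-T(z))}$$

over the convex hull of $K$. Since $\Psi(w^*)\le\Psi(T)=|Z_0|$, we have $w^*\notin K$.

Normalize $\nabla\Psi(w^*)$ to a distribution $P$. It has full support on $Z_0$, and $Pw\ge Pw^*$ for all $w\in K$. The point $w^*$ is a convex combination, with positive weights, of at least two distinct points of $K$, and each of them must minimize $Pw$. Two of these have zero excess loss and a difference with variance $\sigma^2>0$. Apply Lemma 6 with $\gamma=2\epsilon$. $\square$

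## 4 Learning 1-Convex Classes

We now match the first bound of Theorem 4.

**Theorem 7** *Let $F$ be 1-convex and $\epsilon\le\Delta^2/4$. Then*

$$m(\epsilon,\delta)\le C\,\frac{V(\epsilon)}{\epsilon^2}\,\big(d\ln(2d)+L\big).$$

*If $b<1$, the term $d\ln(2d)$ can be replaced by $C_bd$, where $C_b$ depends only on $b$.*

Finite pseudo-dimension alone does not bound the covering numbers of small balls relative to their radius, and this is the source of the usual logarithm. We show that 1-convexity supplies such a bound.

Write $\|\cdot\|_Q$ for the $L_2(Q)$ norm. Say that $F$ has *local dimension at most $k$* if, for every finitely supported $Q$ on $\mathcal Z$ and all $f_0\in\bar F$, $r>0$ and $0<u<1$, the set

$$G(f_0,r)=\{\ell_f-\ell_{f_0}:f\in\bar F,\ \|\ell_f-\ell_{f_0}\|_Q\le r\}$$

can be covered by $(2/u)^k$ balls of radius $ur$. The next lemma is a standard localization argument [3, 8].

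**Lemma 8** *If $F$ has local dimension at most $k$, with $k\ge1$, and $\epsilon\le\Delta^2/4$, then $m(\epsilon,\delta)\le CV(\epsilon)(k+L)/\epsilon^2$.*

**Proof.** The learner replaces each label $y$ by a random sign with mean $y$. This leaves all excess losses unchanged, so we may assume that $P$ lives on $\mathcal Z$. The learner then returns $\hat f\in F$ with empirical loss within $\epsilon/8$ of the infimum.

Write $V=V(\epsilon)$ and let $P_n$ be the empirical measure. Fix $f_0\in F$ with $\mathcal E_P(f_0)\le\epsilon/8$. For $j\ge1$ put

$$G_j=\{\ell_f-\ell_{f_0}:f\in F,\ \mathcal E_P(f)\le2^j\epsilon\}.$$

This class contains $0$. Its members satisfy $|g|\le4\Delta$ and, by Lemma 3, $Pg^2\le2^jV$.

Let $R_j=\mathbf E\sup_{G_j}|n^{-1}\sum_i\xi_ig(z_i)|$, where the $\xi_i$ are independent uniform signs. Dudley's entropy integral, followed by symmetrization and contraction, gives

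$$R_j\le C\sqrt{k/n}\,\Big(\mathbf E\sup_{G_j}P_ng^2\Big)^{1/2}\le C\sqrt{k/n}\,\big(2^jV+C\Delta R_j\big)^{1/2}.$$

Hence $R_j\le C(\sqrt{2^jVk/n}+\Delta k/n)$. By Talagrand's inequality [3, Theorem 2.1], with probability at least $1-e^{-t}$,

$$\sup_{G_j}(P-P_n)g\le C\Big(R_j+\sqrt{2^jVt/n}+\Delta t/n\Big).$$

Take $t=L+j$ and $n\ge AV(k+L)/\epsilon^2$, and recall that $\Delta\le V/(8\epsilon)$. If $A$ is a large enough absolute constant, then with probability at least $1-\delta$, for all $j\ge1$,

$$\sup_{G_j}(P-P_n)g\le C\epsilon\Big(\sqrt{j2^j/A}+j/A\Big)<2^{j-2}\epsilon .$$

If $2^{j-1}\epsilon<\mathcal E_P(\hat f)\le2^j\epsilon$, then $(P-P_n)(\ell_{\hat f}-\ell_{f_0})>2^{j-1}\epsilon-\epsilon/4\ge2^{j-2}\epsilon$. On the event above this is impossible for every $j\ge1$. $\square$

To bound the local dimension we use the following fact [19, Theorem 2.6.7]. A class with pseudo-dimension at most $d$ and envelope $H$ can be covered by $(2/u)^{Cd}$ balls of radius $u\|H\|_Q$, for $0<u<1$. Small local envelopes are a known way to remove logarithms [7]. The point of the next proof is that 1-convexity forces them to be small.

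**Lemma 9** *A 1-convex class has local dimension at most $Cd\ln(2d)$.*

**Proof.** At $(x,y)\in\mathcal Z$, the loss is a strictly monotone function of $f(x)\in[-1,1]$. So the loss class on $\mathcal Z$, and its translates, have pseudo-dimension at most $d$.

If $h$ is a midpoint of $f$ and $g$, then at each $z\in\mathcal Z$ the value $\ell_h(z)$ is a convex combination of $\ell_f(z)$ and $\ell_g(z)$ with both weights at least $1/12$. To see this, suppose $p=|f(x)-y|\le q=|g(x)-y|$. By Lemma 2, $|h(x)-y|=p+t(q-p)$ with $1-1/\sqrt2\le t\le1$. Hence

$$\tfrac1{12}(q^2-p^2)\le t^2(q^2-p^2)\le\ell_h(z)-p^2\le\tfrac12(q^2-p^2).$$

Let $H(z)=\max_{g\in G(f_0,r)}|g(z)|$, and let $g_z=\ell_{f_z}-\ell_{f_0}$ attain the maximum. We may assume $\|H\|_Q>0$. Choose $N=2^j$ with $d<N\le2d$. Draw $z_1,\dots,z_N$ independently from the distribution $H^2Q/\|H\|_Q^2$. For $i\ne l$,

$$\mathbf E\,\frac{g_{z_l}(z_i)^2}{H(z_i)^2}\le\frac{r^2}{\|H\|_Q^2}.$$

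So for some outcome, $|g_{z_l}(z_i)|\le\zeta H(z_i)$ for all $i\ne l$, where $\zeta=Nr/\|H\|_Q$.

For $I\subseteq\{1,\dots,N\}$, form a balanced binary tree whose $i$th leaf is $f_{z_i}$ if $i\in I$ and $f_0$ otherwise. Place a midpoint of the two children at each internal node, and call the root $h_I$. At each $z$, the loss of $h_I$ is a convex combination of the leaf losses with all weights at least $12^{-j}\ge N^{-4}$. Thus the ratio

$$\frac{(\ell_{h_I}-\ell_{f_0})(z_i)}{g_{z_i}(z_i)}$$

is at least $N^{-4}-\zeta$ for $i\in I$, and at most $\zeta$ for $i\notin I$. If $\zeta<N^{-4}/2$, the loss class shatters $N>d$ points. Therefore $\|H\|_Q\le2N^5r$.

The fact quoted above now covers $G(f_0,r)$ with $(4N^5/u)^{Cd}$ balls of radius $ur$, which proves the lemma. $\square$

The factor $\ln(2d)$ disappears when the functions stay away from the extreme labels. The proof is in the Appendix.

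**Lemma 10** *A 1-convex class with $b<1$ has local dimension at most $C_bd$.*

**Proof (Theorem 7).** Apply Lemma 8 with the value of $k$ from Lemma 9 or Lemma 10. $\square$

## 5 Dependence on the Label Range

We return to a general label bound $B$ and prove the main result. We use the convention $B/\infty=0$.

**Theorem 11** *Let $F$ take values in $[-b,b]$ and have pseudo-dimension $d<\infty$, and let $B>b$.*

1. *If $B\le B_0$ and $\epsilon\le\Delta^2/144$, then*
$$c\,\frac{B^2L}{\epsilon\,(1-B/B_\epsilon)}\ \le\ m(\epsilon,\delta,B)\ \le\ C\,\frac{B^2(d+L)}{\epsilon\,(1-B/B_\epsilon)}.$$
*For all small $\epsilon$, also $m(\epsilon,\delta,B)\ge cB^2d/\epsilon$. Here $c$ and $C$ depend only on $b/B$.*
2. *If $B>B_0$, then $m(\epsilon,\delta,B)=\Theta(L/\epsilon^2)$.*

Since $B_\epsilon\downarrow B_0$, the order is $L/\epsilon$ for $B<B_0$, while $\epsilon m/L\to\infty$ at $B=B_0$. So among label bounds $B>b$, a class has an intermediate rate for at most one.

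The proof rests on a trade: slack in the midpoint inequality can be exchanged for a wider label range, and conversely.

**Lemma 12** *If $F$ is 1-convex, $b<1$ and $\epsilon\le\Delta^2/4$, then*

$$2(1-b)^3\le\Big(1-\frac1{B_\epsilon}\Big)\frac{V(\epsilon)}\epsilon\le256 .$$

**Proof.** Fix $f,g,h,x$ and suppress the argument $x$. Put

$$a=\tfrac12(f+g),\qquad s=\tfrac14(f-g)^2,\qquad q(y)=(h-y)^2-(a-y)^2 .$$

Then $\ell_h-(\ell_f+\ell_g)/2=q(y)-s$. At $y=\pm1$,

$$16(1-b)^2s\le(\ell_f-\ell_g)^2\le64s. \tag{1}$$

The function $q$ is affine and vanishes at $(h+a)/2\in[-b,b]$. Therefore, for $B'>1$,

$$\frac{B'+b}{1+b}\max_{|y|\le1}q\ \le\ \max_{|y|\le B'}q\ \le\ \frac{B'-b}{1-b}\max_{|y|\le1}q. \tag{2}$$

We also have $\omega(t\eta)\le t\omega(\eta)$ for $0\le t\le1$. Indeed, Lemma 2(1) lets us combine the minimizing $h$ for $\eta$, with weight $t$, and a midpoint, with weight $1-t$.

Write $V=V(\epsilon)$ and choose $\eta$ with $\epsilon+\omega(\eta)\le2V\eta$. Then $\eta\ge\epsilon/(2V)$, and the preceding inequality gives $\omega(\epsilon/(4V))\le\epsilon/2$. Put $\tau=4(1-b)^2\epsilon/V$, which is at most $1/4$ by Lemma 3. By (1), every pair $f,g$ has an $h$ with $q\le(1-\tau)s+\epsilon/2$ on $[-1,1]$, at every $x$. With $B'=1+(1-b)\tau$, inequality (2) gives

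$$\max_{|y|\le B'}q\le(1+\tau)\big((1-\tau)s+\epsilon/2\big)\le s+\epsilon .$$

So $B_\epsilon\ge B'$, and $1-1/B_\epsilon\ge(1-b)\tau/2$. This is the lower bound.

For the upper bound, take any $B'$ with $1<B'<B_\epsilon$. Every pair has an $h$ with $q\le s+\epsilon$ on $[-B',B']$. By (2),

$$\max_{|y|\le1}q\le s+\epsilon-\tfrac12(1-1/B')s .$$

By (1), $\omega((1-1/B')/128)\le\epsilon$, and hence $V\le256\epsilon/(1-1/B')$. Let $B'\uparrow B_\epsilon$. $\square$

**Proof (Theorem 11).** Rescale to $B=1$. This replaces $\epsilon$ by $\epsilon/B^2$ and preserves $b/B$, $B/B_\epsilon$ and $\epsilon/\Delta^2$. Part 1 follows from Theorem 4(1, 2), Theorem 7 and Lemma 12.

In part 2, the lower bound is Theorem 4(3). The upper bound is the classical estimate $m\le C(d+L)/\epsilon^2$. It follows from the covering bound quoted before Lemma 9, Dudley's integral and the bounded differences inequality. Both bounds in part 2 also hold when $b=B$. $\square$

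## 6 Intermediate Rates

We next identify every order that the sample complexity can have.

**Theorem 13** *For every class of finite pseudo-dimension with $b\le B$, there is a nondecreasing concave $v:(0,1]\to(0,\infty)$ such that*

$$m(\epsilon,\delta,B)=\Theta\big(v(\epsilon)L/\epsilon^2\big).$$

*Conversely, every such $v$ occurs with $B=1$, for a class of pseudo-dimension one on a two-point domain with $b=1/4$. In particular, $\Theta(\epsilon^{-\alpha}L)$ occurs for every $\alpha\in[1,2]$.*

**Proof.** Rescale to $B=1$. If $F$ is 1-convex, take $v=V$ and use Theorems 4 and 7. Otherwise take $v=1$.

For the converse, normalize $v(1)=1$. For $0<s,t\le1$ put

$$v^{-1}(s)=\inf\{\epsilon>0:v(\epsilon)\ge s\},\qquad k(t)=v^{-1}(t^2)/t^2 .$$

Concavity and positivity give $v(\lambda\epsilon)\ge\lambda v(\epsilon)$ for $\lambda\le1$. So $k$ is nondecreasing with values in $[0,1]$. For $0\le t\le1/4$ define

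$$\psi(t)=\frac1{10}\int_0^t(t-s)k(s)\,ds,\qquad w(t)=1-t+\psi(t),$$

$$f_t(1)=\sqrt{1+t}-1,\qquad f_t(2)=1-\sqrt{w(t)} .$$

Both coordinates increase with $t$ and lie in $[0,1/4]$. Thus $F=\{f_t\}$ is compact and has pseudo-dimension one. Its losses at $(1,-1)$, $(2,1)$, $(1,1)$ and $(2,-1)$ are

$$1+t,\qquad w(t),\qquad\big(2-\sqrt{1+t}\big)^2,\qquad\big(2-\sqrt{w(t)}\big)^2 .$$

We have $3/4\le w\le1$, $-1\le w'\le-39/40$, and $0\le w''\le1/10$ almost everywhere. So all four losses have slope at most 2 in absolute value. The second derivatives of the last two are $(1+t)^{-3/2}$ and $(w')^2w^{-3/2}+w''(1-2/\sqrt w)$, and both are at least $1/2$.

Consider parameters $\mu\pm\tau/2$, and let $J=\frac12\psi(\mu-\tau/2)+\frac12\psi(\mu+\tau/2)-\psi(\mu)$. Since $k$ is nondecreasing and $\mu\ge\tau/2$,

$$k(\tau/2)\,\tau^2/160\le J\le\tau^2/80 .$$

Take $h=f_{\mu-J/4}$, which belongs to $F$. Compared with the average of the two given losses, its first loss is smaller by $J/4$ and its second by at least $3J/4$. Its last two are smaller by at least $\tau^2/16-J/2\ge J/4$. Hence $F$ is 1-convex, and

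$$\omega(\eta)\le\sup_{0<\tau\le1/4}\big(4\eta-k(\tau/2)/640\big)\tau^2 .$$

Set $\eta=\epsilon/(5120\,v(\epsilon))$. If $\tau^2>8v(\epsilon)$, then $k(\tau/2)\ge k(\sqrt{2v(\epsilon)})\ge\epsilon/(2v(\epsilon))$, and the term in the supremum is nonpositive. For the remaining $\tau$ it is at most $\epsilon$. So $V(\epsilon)\le2\epsilon/\eta=Cv(\epsilon)$.

For the reverse inequality, let $P$ be uniform on $(1,-1)$ and $(2,1)$, so that $\mathcal E_P(f_t)=\psi(t)/2$. At $t=\sqrt{v(\epsilon)}/4$ we have $\psi(t)\le v^{-1}(t^2)\le\epsilon$. Lemma 3(3), applied to $f_0$ and $f_t$, gives $V(\epsilon)\ge t^2/2=v(\epsilon)/32$. Theorems 4 and 7 finish the proof. $\square$

For the usual parametric models, the order is always a pure power.

**Corollary 14** *Suppose $F=\{f_\theta\}$, where $\theta$ and $x$ range over compact semialgebraic sets and $f_\theta(x)$ is continuous and subanalytic in $(\theta,x)$. Then for each $B\ge b$ there is a rational $\alpha\in[1,2]$ with $m(\epsilon,\delta,B)=\Theta(\epsilon^{-\alpha}L)$.*

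This covers every fixed network of sigmoid or rectified linear units with bounded weights and inputs.

**Proof.** The family is definable in the o-minimal structure $\mathbb R_{\rm an}$, so its pseudo-dimension is finite [9]. Rescale to $B=1$. If $F$ is not 1-convex, take $\alpha=2$. Otherwise, since $\bar F=F$ by compactness, $V$ is definable. A positive function of one variable definable in $\mathbb R_{\rm an}$ is asymptotic at zero to $c\epsilon^q$ for some rational $q$ [18]. Lemma 3 gives $0\le q\le1$, and we take $\alpha=2-q$. $\square$

A single neuron already has a fractional exponent.

**Theorem 15** *Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, let $F=\{x\mapsto\tanh\langle\theta,x\rangle:\|\theta\|\le R\}$, and let $b=\tanh R$. Then $B_0=\max\{0,(1-3b^2)/(2b)\}$. If $b^2<1/5$, then $B_\epsilon-B_0$ has order $\epsilon^{1/3}$ for $d\ge2$ and order $\epsilon^{1/4}$ for $d=1$.*

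*Consequently, the class $\{x\mapsto1/(1+e^{-\langle\theta,x\rangle}):\|\theta\|\le W\}$, with labels in $[0,1]$, has sample complexity*

$$\begin{cases}\Theta(L/\epsilon)&0<W<\ln2,\\ \Theta(L/\epsilon^{5/4})&W=\ln2,\ d=1,\\ \Theta(L/\epsilon^{4/3})&W=\ln2,\ d\ge2,\\ \Theta(L/\epsilon^2)&W>\ln2.\end{cases}$$

**Proof.** The class is compact and has pseudo-dimension $d$. The examples $(x,B)$ and $(-x,-B)$ give equal losses, so in Definition 1 it suffices to use the label $-B$. Put $\phi(u)=(\tanh u+B)^2$ for $|u|\le R$. With $s=\tanh u$,

$$\phi''(u)=2(1-s^2)(1-3s^2-2Bs).$$

For a pair of parameters $a\pm w$, put

$$J(x)=\tfrac12\phi(\langle a+w,x\rangle)+\tfrac12\phi(\langle a-w,x\rangle)-\phi(\langle a,x\rangle).$$

The *defect* of a candidate $\theta$ at $x$ is $\phi(\langle\theta,x\rangle)-\phi(\langle a,x\rangle)-J(x)$. This is the expression in Definition 1.

Near $x=0$ we have $J(x)=O(\|x\|^2)$, and $\phi'(0)>0$. A candidate whose defect is everywhere nonpositive must therefore be $\theta=a$. So $F$ is $B$-convex exactly when $\phi$ is convex on $[-R,R]$, that is, when $1-3b^2-2Bb\ge0$. This gives $B_0$.

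Now let $b^2<1/5$, so that $B_0>b$. Take $B=B_0+t$ with $t>0$ small. Constants in the rest of the proof depend only on $R$. We have

$$1-3s^2-2Bs=(b-s)(3s+1/b)-2ts .$$

It follows that on $[-R,R]$,

$$c\le\phi'\le C,\qquad c(R-u)-Ct\le\phi''(u)\le C,\qquad\phi''(u)\le-ct\ \text{ if }R-u\le ct. \tag{3}$$

The quantity $J(x)$ equals $\frac12\langle w,x\rangle^2$ times an average of $\phi''$ that is symmetric about $\langle a,x\rangle$. With $r=R-\langle a,x\rangle$, this gives

$$-J(x)\le(Ct-cr)\langle w,x\rangle^2,\qquad|\langle w,x\rangle|\le r. \tag{4}$$

*The case $d\ge2$.* By (4), the candidate $\theta=a$ has defect at most $Ct^3$.

For a lower bound, put $p=\kappa t$ for a small constant $\kappa$, and take

$$a=(R-p)e_1,\qquad w=\sqrt{Rp}\,e_2,\qquad x_\pm=\sqrt{1-p}\,e_1\pm\sqrt p\,e_2 .$$

Then $\|a\pm w\|\le R$. All four inner products of $a\pm w$ with $x_\pm$ are within $Cp$ of $R$. By (3), $-J(x_\pm)\ge c_1t^3$ for a constant $c_1>0$. Also $J(-e_1)=0$.

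Fix a small constant $c_2>0$. If $\langle\theta-a,e_1\rangle\ge-c_2t^3$, then $\langle\theta-a,x\rangle\ge-c_2t^3$ at one of $x_\pm$, and the defect there is at least $c_1t^3/2$. Otherwise the defect at $-e_1$ is at least $cc_2t^3$. Hence $\rho(B_0+t)$ has order $t^3$.

*The case $d=1$.* By symmetry assume $a\ge0$ and $0<w\le R-a$. If $R-a\ge C_1t$ for a large constant $C_1$, then (4) shows that $\theta=a$ has nonpositive defect.

Otherwise $w\le C_1t$. Take $\theta=a-\lambda$ with $\lambda=C_2tw^2$ for a large constant $C_2$. This parameter is admissible for small $t$. For $x\ge0$ the defect is at most $-c\lambda x+Ctw^2x^2\le0$. For $x<0$ we have $r\ge R$, so the defect is at most

$$C\lambda|x|-cw^2x^2\le C'\lambda^2/w^2=O(t^4).$$

For a lower bound, take $w=\kappa t$ and $a=R-w$, so that $-J(1)\ge c_1t^3$. If $\theta\ge a-c_2t^3$, the defect at $x=1$ is at least $c_1t^3/2$. Otherwise the defect at $x=-\kappa't$ is at least $(cc_2\kappa'-C\kappa^2\kappa'^2)t^4$, and the coefficient is positive for a small constant $\kappa'$. Hence $\rho(B_0+t)$ has order $t^4$.

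Since $\rho$ is nondecreasing, these estimates give the orders of $B_\epsilon-B_0$. Finally, the map $y\mapsto2y-1$ turns the logistic problem into the present one with $R=W/2$ and $B=1$. Here $B_0=1$ exactly when $b=1/3$, that is, when $W=\ln2$. Apply Theorem 11. $\square$

## 7 Discussion

For a class of finite pseudo-dimension whose values lie in the label range, the order of the sample complexity in $\epsilon$ and $\delta$ is determined by a pointwise inequality among three functions. Convexity guarantees the fast rate for every label range, but non-convex classes can have that rate too. At the critical range, the rate depends on how quickly the inequality fails as the range grows.

This affects the advice in [10] to learn the convex hull instead of the class. For $b<B<B_0$, the neuron of Theorem 15 needs $\Theta(L/\epsilon)$ examples. The functions $x\mapsto\tanh(\theta x)$ with distinct $\theta>0$ are linearly independent, as their complex poles show, so the convex hull shatters arbitrarily large sets. By Theorem 4(2), its sample complexity is not $O(1/\epsilon)$. Passing to the hull can thus cost an unbounded factor. A learner that may leave $F$ while still competing only with $F$ faces a different problem [1], which we have not studied.

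Three limitations remain. At the critical range our bounds differ by a factor of up to order $d$. Above it, the constant in the lower bound depends on the class. Label ranges that do not contain the values of the class are not covered.

## Appendix

**Proof (Lemma 10).** We approximate small balls by subspaces of dimension at most $d$, and then reach the rest of a ball in a bounded number of short steps. The first part is modelled on the tangent cones of sets of positive reach [6].

Let $S$ be the finite support of the $\mathcal X$-marginal of $Q$, and let $A\subset\mathbb R^S$ be the restriction of $\bar F$. Products and inequalities of vectors are taken coordinatewise. Put $\kappa=1/(2(1-b))$.

Take $h$ from Lemma 2(1), and let $\bar f=\sum_i\lambda_if_i$. Then

$$2(\bar f-y)(h-\bar f)\le(h-y)^2-(\bar f-y)^2\le\sum_i\lambda_i(f_i-\bar f)^2 .$$

Taking $y=\pm1$ shows that, for every vector $a$,

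$$|h-\bar f|\le\kappa\sum_i\lambda_i(f_i-a)^2. \tag{5}$$

*Tangent spaces.* Fix $a\in A$. For $g\in A$ and $0<t\le1$, (5) gives $h_t\in A$ with $|h_t-a-t(g-a)|\le\kappa t(g-a)^2$. Let $v(g)$ be a limit point of $(h_t-a)/t$ as $t\to0$. Then

$$|v(g)-(g-a)|\le\kappa(g-a)^2. \tag{6}$$

We claim that the vectors $v(g)$ span a space of dimension at most $d$. Suppose $v_1,\dots,v_j$ are linearly independent vectors of this form. Given $0<\zeta<1$, choose $p_i\in A$ and $0<t_i\le\zeta$ with $\|(p_i-a)/t_i-v_i\|_\infty\le\zeta$. Let $t=\min_it_i$.

For $\lambda_i\ge0$ with $\sum_i\lambda_i\le1$, apply (5) with weight $t\lambda_i/t_i$ on $p_i$ and the remaining weight on $a$. This gives $h\in A$ with

$$\Big\|\frac{h-a}t-\sum_i\lambda_iv_i\Big\|_\infty=O(\zeta),$$

uniformly in $\lambda$. Choose $j$ coordinates on which the $v_i$ remain independent. On these coordinates the simplex $\{\sum_i\lambda_iv_i\}$ has an interior point. For small $\zeta$, the vectors $(h-a)/t$ meet every open orthant about that point. So these coordinates are shattered, and $j\le d$.

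*Small balls.* Fix $r>0$ and define the norm $\|v\|_*=\max\{\|v\|_Q/r,\ \|v\|_\infty/2\}$. It is monotone in $|v|$ and satisfies $\|v^2\|_*\le2\|v\|_*^2$. Put $s=1/(32\kappa)$, so that $s\le1/16$.

If $\|g-a\|_*\le2s$, then (6) gives $\|v(g)-(g-a)\|_*\le8\kappa s^2=s/4$. A set of such $g$ with mutual distances greater than $s$ is therefore mapped to a set with mutual distances greater than $s/2$. The image lies in a ball of radius $9s/4$ in a space of dimension at most $d$. Comparing volumes, it has at most $10^d$ points. Thus, within $A$, every ball of radius $2s$ is covered by $10^d$ balls of radius $s$ centred in $A$.

*Arbitrary balls.* Let $f_0,g\in A$ with $\|g-f_0\|_Q\le r$, so that $\|g-f_0\|_*\le1$. By Lemma 2(2), $i$ rounds of inserting midpoints join $f_0$ to $g$ by $2^i$ steps in $A$, each of length at most $2^{-i/2}$. So at most $2/s^2$ steps of length at most $s$ suffice.

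If a subset of $A$ is covered by $M$ balls of radius $s$ centred in $A$, then the points of $A$ within one step of it are covered by $10^dM$ such balls. Hence $10^{2d/s^2}$ of them cover all these $g$. Each has radius at most $r/2$ in $\|\cdot\|_Q$.

This holds for every centre and every $r$. Iterating it covers any $L_2(Q)$ ball of radius $r$ in $A$ with $(2/u)^{C_bd}$ balls of radius $ur$. Finally, on $\mathcal Z$,

$$2(1-b)|f-g|\le|\ell_f-\ell_g|\le4|f-g|,$$

so the same bound holds for the losses, with a larger $C_b$. $\square$
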